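# Single-World Independence and the Existence of a Confounder in the Instrumental Variable Model

Claude

*Autonomous unpublished manuscript*

Richardson and Robins (2024), RR below, show that four formulations of the Instrumental Variable (IV) model give the same bounds on the distribution of the potential outcomes. This note asks whether they are the same model. In particular, does single-world independence imply that a sufficient confounder exists? For an instrument with any number $K\ge2$ of levels, we show that it does if and only if treatment and response are both binary.

The answer matters for probabilities of causation. In the binary case all four formulations give the same sharp bounds, which we obtain in closed form. With a categorical response, three of them can point identify the probability of causation while single-world independence leaves it almost unrestricted.

## 1 Instrumental Variable Models

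The treatment $X$ takes values in $\{0,\dots,L-1\}$ and the response $Y$ takes $N$ values, where $L,N\ge2$. The instrument $Z$ takes each value in $\{1,\dots,K\}$ with positive probability, and we call these values *arms*. Write
$$\mathbf Y=(Y(x_0),\dots,Y(x_{L-1})),\qquad \mathbf X=(X(z_1),\dots,X(z_K)).$$
We assume individual level exclusion and consistency throughout. Thus $Y=Y(X)$, and $X=X(Z)$ whenever $\mathbf X$ is defined. The four assumptions of RR are:

- (i) $Z\perp\!\!\!\perp \mathbf X,\mathbf Y$;
- (ii) $Z\perp\!\!\!\perp\mathbf Y$;
- (iii) $Z\perp\!\!\!\perp X(z_k),Y(x_i)$ for each $k$ and $i$;
- (iv) for some variable $U$, we have $U\perp\!\!\!\perp Z$ and $Y(x_i)\perp\!\!\!\perp X,Z\mid U$ for each $i$.

Assumption (iii) is *single-world independence*. It can be read from the Single-World Intervention Graph (Richardson and Robins, 2013), and it mentions no hidden variable. We call a variable $U$ as in (iv) a *sufficient confounder*. Swanson et al. (2018) review these assumptions.

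Let $M_1,\dots,M_4$ be the sets of distributions $P(Z,X,\mathbf Y)$ that can be extended to satisfy (i), …, (iv), respectively. The *identified set* of a parameter under a model is its range over the members of that model with a given observed distribution $P(Z,X,Y)$.

RR note that $M_1\subseteq M_2\subseteq M_4$ and $M_1\subseteq M_3$. For $L=N=2$ they prove that the four models allow the same pairs $(P(\mathbf Y),P(X,Y\mid Z))$. Song et al. (2024) prove this for all finite $L$ and $N$. These results do not compare $M_3$ with $M_4$. Nor do they cover parameters that depend on $\mathbf Y$ and $X$ jointly, such as
$$PC\equiv P(Y(x_0)\ne Y(x_1)\mid X=1),\qquad PN\equiv P(Y(x_0)=0\mid X=1,Y=1).$$
We call $PC$, the chance that treatment changed the response of a treated subject, the probability of causation. For binary $Y$, $PN$ is the probability of necessity; see Robins and Greenland (1989) and Tian and Pearl (2000).

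## 2 Characterization of the Models when $X$ and $Y$ are Binary

Write $p_{xy\cdot z}=P(X=x,Y=y\mid Z=z)$.

**Theorem 1.** *Let $L=N=2$. Then $M_1=M_2\subseteq M_3=M_4$, and the inclusion is strict when $K\ge2$. A distribution lies in $M_3=M_4$ if and only if*
$$Z\perp\!\!\!\perp Y(x_0),\qquad Z\perp\!\!\!\perp Y(x_1),\tag{1}$$
*and, for all arms $z,\tilde z$ and all $y,\tilde y\in\{0,1\}$,*
$$P(Y(x_0)=y,Y(x_1)=\tilde y\mid Z=\tilde z)\le p_{0y\cdot z}+p_{1\tilde y\cdot z}.\tag{2}$$
*Every such distribution has a sufficient confounder with at most five states. When $K\ge4$, five cannot be replaced by four.*

We begin with two lemmas that hold for all $L$ and $N$. The first uses the familiar idea of adjusting for compliance type (Frangakis and Rubin, 2002).

**Lemma 1.** *A distribution lies in $M_4$ if and only if it has an extension in which*
$$Z\perp\!\!\!\perp\mathbf X,Y(x_i)\quad\text{for each }i.\tag{3}$$

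*Proof:* Under (3) we have $\mathbf X\perp\!\!\!\perp Z$ and $Y(x_i)\perp\!\!\!\perp Z\mid\mathbf X$. Since $X$ is a function of $(\mathbf X,Z)$, the variable $U=\mathbf X$ is a sufficient confounder.

Conversely, let $U$ be a sufficient confounder. Put $X(z_k)=X$ for $k=Z$. For each $k\ne Z$, draw $X(z_k)$ from $P(X\mid U,Z=k)$ using fresh randomness. Given $U=u$ and $Z=z$, the distribution of $(\mathbf X,Y(x_i))$ is the product of $P(Y(x_i)\mid U=u)$ and the $K$ distributions $P(X\mid U=u,Z=k)$. This does not depend on $z$. Since $U\perp\!\!\!\perp Z$, we obtain
$$Z\perp\!\!\!\perp U,\mathbf X,Y(x_i),\tag{4}$$
which implies (3). $\square$

**Lemma 2.** $M_1=M_2\subseteq M_4\subseteq M_3$.

*Proof:* Clearly (i) implies (ii). Under (ii), $U=\mathbf Y$ is a sufficient confounder, and for this choice (4) is (i). Finally, (3) implies (iii). $\square$

*Proof:* (Theorem 1)

Let $\mathcal S$ be the set of distributions obeying (1) and (2). By Lemma 2, the equalities will follow from $M_3\subseteq\mathcal S$ and $\mathcal S\subseteq M_4$. We prove these in turn and then give an example for the remaining claims.

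### (1) Proof that $M_3\subseteq\mathcal S$

Condition (1) is immediate from (iii). For (2), note that
$$\{\mathbf Y=(y,\tilde y)\}\subseteq\{X(z)=0,Y(x_0)=y\}\cup\{X(z)=1,Y(x_1)=\tilde y\}.$$
By (iii), each event on the right has the same probability given $Z=\tilde z$ as given $Z=z$. By consistency, these probabilities are $p_{0y\cdot z}$ and $p_{1\tilde y\cdot z}$.

### (2) Proof that $\mathcal S\subseteq M_4$, with five states

Define
$$P_z(x,y,\tilde y)=P(X=x,\mathbf Y=(y,\tilde y)\mid Z=z),$$
$$\mu_z(y,\tilde y)=\sum_xP_z(x,y,\tilde y),\qquad m(y,\tilde y)=\min_z\mu_z(y,\tilde y).$$
By (1), the $2\times2$ tables $\mu_z$ have the same margins. Any two of them therefore differ by a multiple of $(-1)^{y+\tilde y}$. Let $z^-$ minimize and $z^+$ maximize $\mu_z(1,1)$, and put
$$d_z=\mu_z(1,1)-\mu_{z^-}(1,1),\qquad e_z=\mu_{z^+}(1,1)-\mu_z(1,1).$$
Then
$$\mu_z(y,\tilde y)-m(y,\tilde y)=\begin{cases}d_z,&y=\tilde y,\\ e_z,&y\ne\tilde y.\end{cases}\tag{5}$$

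Subtracting $\mu_z(y,\tilde y)$ from both sides of (2) gives
$$\mu_{\tilde z}(y,\tilde y)-\mu_z(y,\tilde y)\le P_z(0,y,1-\tilde y)+P_z(1,1-y,\tilde y).\tag{6}$$
We deduce four bounds on $d_z$:
$$\begin{aligned}
d_z&\le P_z(0,0,0)+P_z(1,1,1),&\qquad d_z&\le P_z(0,1,1)+P_z(1,0,0),\\
d_z&\le P_z(0,0,0)+P_z(1,0,0),& d_z&\le P_z(0,1,1)+P_z(1,1,1).
\end{aligned}$$
The first row is (6) with $\tilde z=z^-$ and $y\ne\tilde y$. The second follows from (5) and $m\ge0$. Together they say that
$$d_z\le\sum_x\min\{P_z(x,0,0),P_z(x,1,1)\}.$$
The same argument, using (6) with $\tilde z=z^+$ and $y=\tilde y$, gives
$$e_z\le\sum_x\min\{P_z(x,0,1),P_z(x,1,0)\}.$$
Hence we may write $d_z=d_{z0}+d_{z1}$ and $e_z=e_{z0}+e_{z1}$, where each $d_{zx}$ and $e_{zx}$ lies between $0$ and the corresponding minimum.

Now define $U$ to equal either $\mathbf Y$ or a fifth value $*$, with
$$P(U=*,X=x,\mathbf Y=(y,\tilde y)\mid Z=z)=\begin{cases}d_{zx},&y=\tilde y,\\ e_{zx},&y\ne\tilde y.\end{cases}\tag{7}$$
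This is possible because the right side is at most $P_z(x,y,\tilde y)$.

By (5), $P(U=(y,\tilde y)\mid Z=z)=m(y,\tilde y)$ in every arm, so $U\perp\!\!\!\perp Z$. Given $U=(y,\tilde y)$, both potential outcomes are constant. Given $U=*$ and any values of $X$ and $Z$, each potential outcome is a fair coin, by (7). Thus (iv) holds.

### (3) Proof that the inclusion is strict and five states are needed

Let $U$ be uniform on these five values and independent of $Z$. When $U\ne*$, put $\mathbf Y=U$. When $U=*$, let $Y(x_0)$ be a fair coin, and let $Y(x_1)$ equal $Y(x_0)$ if $Z=1$ and $1-Y(x_0)$ otherwise. In arm $k\le4$, treat exactly those subjects whose $U$ is the $k$th element of $\{0,1\}^2$. Treat nobody in any further arm. For $K\ge2$, (iv) holds and (ii) fails.

Let $K\ge4$ and let $U'$ be any finite sufficient confounder. A state of $U'$ that is treated with positive probability in arm $k\le4$ must determine $\mathbf Y$ as the $k$th pair, because $Y(x_i)\perp\!\!\!\perp X,Z\mid U'$. This accounts for four distinct states. If there were no others, $\mathbf Y$ would be a function of $U'$, and (ii) would hold. $\square$

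The class $U=*$ is a standard way to separate marginal from joint ignorability; see Imbens (2000) for that distinction. By Theorem 1, this single class accounts for every departure from randomization that (iii) permits in $P(Z,X,\mathbf Y)$, however large $K$ is.

## 3 Bounds on the Probability of Necessity

We continue with $L=N=2$ and fix an observed distribution compatible with the models, with $P(X=1,Y=1)>0$. As in RR, the response types $(0,0)$, $(0,1)$, $(1,0)$, $(1,1)$ are called NR, HE, HU, AR (never recover, helped, hurt, always recover). Let $\pi_{HE}$ and $\pi_{AR}$ be the probabilities of types HE and AR, and put
$$\pi_i=P(Y(x_i)=1),\qquad p_{+1\cdot z}=P(Y=1\mid Z=z),\qquad c_{y\tilde y}=\min_z\,(p_{0y\cdot z}+p_{1\tilde y\cdot z}).$$

By Theorem 1 of RR, the compatible distributions $P(\mathbf Y)$ are those satisfying
$$P(\mathbf Y=(y,\tilde y))\le c_{y\tilde y},\qquad \max_zp_{i1\cdot z}\le\pi_i\le1-\max_zp_{i0\cdot z}.$$
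By their Theorem 2, the pair $(\pi_0,\pi_1)$ fills the rectangle $[l_0,u_0]\times[l_1,u_1]$, where
$$\begin{aligned}
l_0&=\max\{\max_zp_{01\cdot z},\,1-c_{00}-c_{01}\},&\quad u_0&=\min\{1-\max_zp_{00\cdot z},\,c_{10}+c_{11}\},\\
l_1&=\max\{\max_zp_{11\cdot z},\,1-c_{00}-c_{10}\},& u_1&=\min\{1-\max_zp_{10\cdot z},\,c_{01}+c_{11}\}.
\end{aligned}$$

Given $(\pi_0,\pi_1)=(s,t)$ in this rectangle, $\pi_{AR}$ therefore ranges from $a(s,t)$ to $b(s,t)$, where
$$a(s,t)=\max\{0,\,s+t-1,\,s-c_{10},\,t-c_{01}\},\qquad b(s,t)=\min\{s,\,t,\,c_{11},\,s+t-1+c_{00}\}.$$
Both functions are nondecreasing in each argument, with slopes at most one. Since $\pi_{HE}=\pi_1-\pi_{AR}$, the sharp bounds on $\pi_{AR}$ and $\pi_{HE}$ are
$$l_{AR}=a(l_0,l_1),\quad u_{AR}=b(u_0,u_1),\quad l_{HE}=l_1-b(u_0,l_1),\quad u_{HE}=u_1-a(l_0,u_1).$$

**Theorem 2.** *Under each of (i), (ii), (iii) and (iv), the identified set for $PN$ is the interval*
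$$\frac{\sum_zP(Z=z)\,\underline t_z}{P(X=1,Y=1)}\;\le\; PN\;\le\;\frac{\sum_zP(Z=z)\,\overline t_z}{P(X=1,Y=1)},$$
*where*
$$\begin{aligned}
\underline t_z&=\max\{0,\;\;p_{+1\cdot z}-u_0,\;\;p_{11\cdot z}-u_{AR},\;\;l_{HE}-p_{00\cdot z}\},\\
\overline t_z&=\min\{p_{11\cdot z},\;\;1-l_0-p_{00\cdot z},\;\;p_{+1\cdot z}-l_{AR},\;\;u_{HE}\}.
\end{aligned}$$

We need one more lemma, again valid for all $L$ and $N$.

**Lemma 3.** *Let $P\in M_4$, and let $E$ be an event of positive probability determined by $(Z,X)$. Some member of $M_1$ has the same observed distribution as $P$ and the same distribution of $\mathbf Y$ given $E$.*

*Proof:* Extend $P$ to satisfy (3). Let $\nu_u=P(\mathbf Y\mid\mathbf X=u,E)$, or $\nu_u=P(\mathbf Y\mid\mathbf X=u)$ if $P(\mathbf X=u,E)=0$. The event $E$ is determined by $(Z,\mathbf X)$, and $Y(x_i)\perp\!\!\!\perp Z\mid\mathbf X$. So the $i$th margin of $\nu_u$ is $P(Y(x_i)\mid\mathbf X=u)$.

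Keep the distribution of $(Z,\mathbf X)$ and redraw $\mathbf Y$ from $\nu_{\mathbf X}$. The result obeys (i). Each $P(Z,\mathbf X,Y(x_i))$ is unchanged, and hence so is the observed distribution. The distribution of $\mathbf Y$ given $E$ is still $\sum_uP(\mathbf X=u\mid E)\nu_u$. $\square$

*Proof:* (Theorem 2)

The parameter $PN$ is a function of $P(\mathbf Y\mid X=1)$. By Theorem 1 and Lemma 3, its identified set is the same under all four assumptions, so we may work under (ii).

Let $t_z=P(X=1,\mathrm{HE}\mid Z=z)$, so that
$$PN=\frac{\sum_zP(Z=z)\,t_z}{P(X=1,Y=1)}.$$
Consistency and (ii) determine the distribution of $(X,\mathbf Y)$ in arm $z$ as follows.

| Type | $X=0$ | $X=1$ |
|---|---|---|
| NR | $p_{00\cdot z}-\pi_{HE}+t_z$ | $1-\pi_0-p_{00\cdot z}-t_z$ |
| HE | $\pi_{HE}-t_z$ | $t_z$ |
| HU | $p_{+1\cdot z}-\pi_{AR}-t_z$ | $\pi_0-p_{+1\cdot z}+t_z$ |
| AR | $\pi_{AR}-p_{11\cdot z}+t_z$ | $p_{11\cdot z}-t_z$ |

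Conversely, these entries always reproduce the observed distribution, and their row sums do not depend on $z$. The compatible members of $M_2$ thus correspond exactly to the vectors
$$w=(\pi_{HE},\,-\pi_{AR},\,-\pi_0,\,t_1,\dots,t_K)$$
for which all $8K$ entries are non-negative.

Each of these constraints bounds either one coordinate of $w$ or the difference of two coordinates. Such constraints are preserved by coordinatewise maxima and minima. The feasible set is nonempty and compact, so it has a greatest and a least element.

At the greatest element, $\pi_{HE}=u_{HE}$, $\pi_{AR}=l_{AR}$ and $\pi_0=l_0$. Each $t_z$ is then as large as the table allows, which gives $t_z=\overline t_z$. In the same way, $t_z=\underline t_z$ at the least element. Both endpoints are therefore valid and attained, and convexity gives the values between them. $\square$

Exchanging the labels of both $X$ and $Y$ gives sharp bounds on the probability of sufficiency, $P(Y(x_1)=1\mid X=0,Y=0)$.

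Balke and Pearl (1994) bounded counterfactual probabilities of this kind by linear programming, under (i) and with binary $Z$. Sachs et al. (2023) derive symbolic bounds by vertex enumeration for fixed state spaces. Theorem 2 covers every $K$ and all four assumptions.

The first two terms of $\underline t_z$ and of $\overline t_z$ are the bounds of Tian and Pearl (2000), applied within arm $z$ with $\pi_0$ replaced by its IV bounds. The other terms can be decisive. Take $K=2$ and
$$p_{10\cdot1}=p_{11\cdot1}=p_{00\cdot2}=p_{10\cdot2}=\tfrac12.$$
Then $[l_0,u_0]=[0,\frac12]$, and the first two terms give only $0\le PN\le1$. But $u_{AR}=0$, so $PN=1$.

## 4 Treatments and Responses with More than Two Levels

By Lemmas 2 and 3, assumptions (i), (ii) and (iv) always give the same identified set for $P(\mathbf Y\mid X=x)$. Outside the binary case, (iii) can give a larger one.

**Theorem 3.** *Suppose that $(L,N)\ne(2,2)$.*

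*(a) For every $K\ge2$, $M_4$ is a proper subset of $M_3$.*

*(b) For every $K\ge4$, there are a treatment level $x$ and an observed distribution, compatible with all four models, for which the identified set for $P(\mathbf Y\mid X=x)$ is strictly larger under (iii) than under (i), (ii) or (iv).*

**Theorem 4.** *For every $\varepsilon\in(0,\frac12)$ there is an observed distribution, with binary $X$ and finite $Y$ and $Z$, with the following properties. Under each of (i), (ii) and (iv), $PC$ is point identified and is at least $1-\varepsilon$. Under (iii), the identified set for $PC$ contains $[\varepsilon,1-\varepsilon]$.*

The next lemma shows that any observed distribution generated under (iii) is compatible with all four models.

**Lemma 4.** *Let $P\in M_3$ and fix an arm $z^*$. Some member of $M_1$ has the same observed distribution as $P$ and the same distribution of $(X,\mathbf Y)$ given $Z=z^*$.*

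*Proof:* Take an extension satisfying (iii), and redraw $(\mathbf X,\mathbf Y)$ from $P(\mathbf X,\mathbf Y\mid Z=z^*)$, independently of $Z$. By (iii), every $P(X(z_k),Y(x_i)\mid Z=k)$ is unchanged. $\square$

*Proof:* (Theorem 3)

Let $Z$ be uniform, and let $S$ and $T$ be fair bits, with all three independent. Write $\oplus$ for addition modulo 2. Any $Y(x_i)$ not specified below is zero.

### (1) The case $N\ge3$

Put $X(z_1)=S$, $X(z_2)=T$ and $X(z_k)=0$ for $k\ge3$. Let
$$Y(x_0)=T(1+S),\qquad Y(x_1)=S\oplus T\oplus\mathbb 1\{Z=1\}.$$
In every arm, $(S,Y(x_1))$ and $(T,Y(x_1))$ are uniform on $\{0,1\}^2$. No other potential outcome involves $Z$, so (iii) holds.

For (a), suppose that some extension $\mathbf X'$ of $P(Z,X,\mathbf Y)$ obeys (3). Then $(X'(z_k),Y(x_0))$ has the distribution of $(X,Y(x_0))$ in arm $k$. It follows that, almost surely,
$$X'(z_1)=X'(z_2)=1\iff Y(x_0)=2.$$
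This event has probability $\frac14$, and on it $Y(x_1)=\mathbb 1\{Z=1\}$. This contradicts (3).

For (b), $K\ge3$ is enough. Consider any member of $M_2$ with the same observed distribution. Arm 3 shows that $Y(x_0)$ equals $0,1,2$ with probabilities $\frac12,\frac14,\frac14$. Subtracting the untreated, we find that the treated have $Y(x_0)\in\{0,2\}$ in arm 1 and $Y(x_0)\in\{1,2\}$ in arm 2. In both arms, everyone with $Y(x_0)=2$ is treated. Also $p_{1y\cdot z}=\frac14$ for $y\in\{0,1\}$ and $z\in\{1,2\}$.

Let $m_y=P(Y(x_0)=2,Y(x_1)=y)$, so that $m_0+m_1=\frac14$. The probability of being treated and having $Y(x_0)=Y(x_1)$ is $\frac14-m_0$ in arm 1 and $\frac14-m_1$ in arm 2. Half of each of these arms is treated, and nobody else is. Hence $PC=\frac34$. In the distribution constructed above, however, $PC=\frac12$.

### (2) The case $N=2$ and $L\ge3$

Put $X(z_1)=2S$, $X(z_2)=1+T$, $X(z_3)=0$ and $X(z_k)=1$ for $k\ge4$. Let
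$$Y(x_0)=S,\qquad Y(x_1)=T,\qquad Y(x_2)=S\oplus T\oplus\mathbb 1\{Z=2\}.$$
As before, (iii) holds. An extension obeying (3) would have $X'(z_1)=2Y(x_0)$ and $X'(z_2)=1+Y(x_1)$ almost surely. Then $\mathbb 1\{Z=2\}$ would be a function of $(\mathbf X',Y(x_2))$, contradicting (3). This proves (a).

For (b), take any member of $M_2$ with the same observed distribution. Let $\mu$ be the distribution of $(Y(x_0),Y(x_1),Y(x_2))$, and let $\nu$ be its distribution given $X=2$. Arms 3 and 4 show that $Y(x_0)$ and $Y(x_1)$ are fair. Since $p_{00\cdot1}=p_{10\cdot2}=\frac12$, the event $X=2$ coincides with $Y(x_0)=1$ in arm 1 and with $Y(x_1)=1$ in arm 2. Thus $\nu(y_0y_1y_2)=(y_0+y_1)\mu(y_0y_1y_2)$, and
$$\nu(101)+\tfrac12\nu(111)=\mu(101)+\mu(111)=p_{21\cdot1}=\tfrac14.$$
In the constructed distribution, $\nu$ is uniform on $\{101,110,010,111\}$, so the left side equals $\frac38$. $\square$

*Proof:* (Theorem 4)

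Fix an integer $r\ge1/\varepsilon$ and let $K=r+3$. The response has the $2r+4$ values $(j,s)$ and $(*,s,t)$, where $1\le j\le r$ and $s,t\in\{0,1\}$.

### (1) A family of distributions in $M_3$

Let $J$ be uniform on $\{1,\dots,r\}$ and let $S,T$ be fair bits, with $J,S,T,Z$ independent. For any map $\kappa$ from the arms to $\{1,\dots,r\}$, put
$$Y(x_1)=(J,T),\qquad Y(x_0)=\begin{cases}(J,S),&\text{if }S\oplus T=\mathbb 1\{J\ne\kappa(Z)\},\\ (*,S,T),&\text{otherwise.}\end{cases}$$
Let $X(z)=\mathbb 1\{Y(x_0)\in D_z\}$, with the sets $D_z$ shown below. The last column holds given any value of $Z$, because for each $(J,T)$ exactly one value of $S$ makes $Y(x_0)$ unstarred.

| Arm $z$ | $D_z$ | Probability that $X(z)=1$ and $Y(x_1)=(i,t')$ |
|---|---|---|
| $j\le r$ | $\{(j,0),(j,1)\}$ | $\mathbb 1\{i=j\}/(4r)$ |
| $r+1$ | all $(j,0)$ and all $(*,0,t)$ | $1/(4r)$ |
| $r+2+t$, for $t\in\{0,1\}$ | $\{(*,0,t),(*,1,t)\}$ | $\mathbb 1\{t'=t\}/(4r)$ |

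In every arm, $Y(x_1)$ is uniform on the unstarred values. The distribution $\alpha$ of $Y(x_0)$ is also the same in every arm:
$$\alpha(j,s)=\alpha(*,s,1-s)=\frac1{4r},\qquad\alpha(*,s,s)=\frac{r-1}{4r}.$$
Hence (iii) holds, and the observed distribution does not depend on $\kappa$.

Give the first $r$ arms equal probabilities. Give the last three positive probabilities so small that $\eta\equiv P(Z>r\mid X=1)\le\varepsilon$.

### (2) The identified set under (iii)

In arm $j\le r$, every treated subject has $Y(x_0)=Y(x_1)$ if $\kappa(j)=j$, and none does otherwise. So one choice of $\kappa$ gives $PC\le\eta$ and another gives $PC\ge1-\eta$. For fixed $P(Z)$, assumption (iii) is preserved under mixtures. All intermediate values are therefore attained.

### (3) The identified set under (i), (ii) and (iv)

By Lemmas 2 and 3, it suffices to consider a member of $M_2$ with this observed distribution. One exists by Lemma 4.

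Every value $y$ lies outside $D_1$ or outside $D_2$, so $P(Y(x_0)=y)\ge\max_zp_{0y\cdot z}=\alpha(y)$. Summing over $y$ forces equality. Since $p_{0y\cdot z}=\alpha(y)\mathbb 1\{y\notin D_z\}$, the treated in arm $z$ are exactly the subjects with $Y(x_0)\in D_z$.

Arm $j\le r$ now shows that $Y(x_0)\in D_j$ implies $Y(x_1)\in D_j$. It also shows that the $2\times2$ table of $P(\mathbf Y)$ on $D_j\times D_j$ has all four margins equal to $1/(4r)$. Its two diagonal entries thus have a common value $\delta_j$.

The last two arms show that $Y(x_0)=(*,s,t)$ implies $Y(x_1)=(i,t)$ for some $i$. In arm $r+1$, the probability of being treated and having a response of the form $(i,0)$ is therefore
$$\frac14=\sum_j\delta_j+\alpha(*,0,0).$$
Hence $\sum_j\delta_j=1/(4r)$.

The proportion of the treated with $Y(x_0)=Y(x_1)$ is thus $1/r$ in the first $r$ arms taken together. It is $1/(2r)$ in arm $r+1$, and zero in the last two arms. So $PC$ is point identified and is at least $1-1/r\ge1-\varepsilon$. $\square$

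The difference arises only from pooling arms, since by Lemma 4 the four models agree on any parameter of a single arm. Applying Lemma 4 to each arm in turn shows that the sharp upper bound on the probability of an event in $(Z,X,\mathbf Y)$ is at most $K$ times as large under (iii) as under (i). For the event $\{X=1,Y(x_0)=Y(x_1)\}$, the construction above has ratio at least $(1-\eta)(K-3)$. The factor $K$ is therefore asymptotically exact.

With binary $X$, the difference also requires defiers. If $X(z_1)\le\dots\le X(z_K)$, the indicator of each possible value of $\mathbf X$ is an affine function of the $X(z_k)$. In that case (iii) implies (3) for any $N$.

## 5 Bounds on $ACE(X\to Y)$ with Two Instruments

The remaining gap in the binary case, between $M_2$ and $M_3=M_4$, does not affect $ACE(X\to Y)=\pi_1-\pi_0$ when there is one instrument. It does affect it when there are two. We say that an assumption holds for each of $Z_1$ and $Z_2$ if both margins $P(Z_j,X,\mathbf Y)$ of a single joint distribution lie in the corresponding model.

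**Theorem 5.** *There is a distribution of binary $(Z_1,Z_2,X,Y)$ with the following properties. If (i) or (ii) holds for each instrument, the ACE is identified as $\frac14$. If (iii) or (iv) holds for each instrument, its identified set is $[\frac18,\frac14]$.*

*Proof:* Let $Z_1$ and $Z_2$ be independent fair bits. In each cell $(z_1,z_2)$, let $(X,Y)$ be uniform on the two values in the second column.

| Cell | Values of $(X,Y)$ | Probabilities of (NR, HE, HU, AR) |
|---|---|---|
| 00 | $(0,0),(1,0)$ | $(\frac12-s,\ \frac12,\ s,\ 0)$ |
| 11 | $(0,0),(1,1)$ | $(\frac12,\ \frac12-s,\ 0,\ s)$ |
| 01 | $(0,0),(0,1)$ | $(\gamma,\ \frac12-\gamma,\ \frac12-\gamma,\ \gamma)$ |
| 10 | $(1,0),(1,1)$ | $(\gamma',\ \frac12-\gamma',\ \frac12-\gamma',\ \gamma')$ |

An event is independent of each instrument if and only if its conditional probabilities agree in cells 00 and 11, and agree in cells 01 and 10. Suppose that (1) holds for each instrument. Then both potential outcomes are fair in cells 01 and 10. The probability that $Y(x_1)=1$ is at most $\frac12$ in cell 00 and at least $\frac12$ in cell 11, so it equals $\frac12$ in both.

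Let $s$ be the common probability that $Y(x_0)=1$ in cells 00 and 11. The compatible distributions obeying (1) are then exactly those in the third column, with $s,\gamma,\gamma'\in[0,\frac12]$. For these, the ACE is $\frac14-\frac s2$.

Assumption (ii), equivalently (i), holds for each instrument exactly when $s=0$ and $\gamma=\gamma'$. This gives the first claim.

For either instrument, direct calculation gives $(c_{00},c_{01},c_{10},c_{11})=(\frac12,\frac12,\frac14,\frac14)$. By Theorem 1, (iii) and (iv) hold exactly when the type probabilities in each arm of each instrument are bounded by this vector. The bound for HU given $Z_1=0$ requires $\gamma\ge s$. The bound for AR given $Z_2=1$ requires $\gamma\le\frac12-s$. Hence $s\le\frac14$.

Conversely, take $\gamma=\gamma'=\frac14$. Each arm then has type probabilities
$$(\tfrac38-\tfrac s2,\ \tfrac38,\ \tfrac18+\tfrac s2,\ \tfrac18)\quad\text{or}\quad(\tfrac38,\ \tfrac38-\tfrac s2,\ \tfrac18,\ \tfrac18+\tfrac s2).$$
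These satisfy the bounds for every $s\in[0,\frac14]$. $\square$

## Appendix A. The number of states of $U$ for general $L$ and $N$

Under (ii), the response types provide a sufficient confounder, with $N^2$ states when $X$ is binary. Under (iv) there is still a bound that does not depend on $K$, as in Theorem 1, but it must grow at least exponentially in $N$.

**Theorem 6.** *There is a finite number $n(L,N)$ such that, for every $K$, each distribution in $M_4$ has a sufficient confounder with at most $n(L,N)$ states. Any such number is at least $\binom N{\lfloor N/2\rfloor}$.*

*Proof:* For a distribution $\nu$ of $\mathbf Y$, let $q(\nu)$ be its vector of one-dimensional margins. For a set $B$ of response types, let $\Pi_B$ be the polytope of vectors $q(\nu)$ with $\nu$ supported on $B$. Triangulate the polytope of all margin vectors so that each $\Pi_B$ is a subcomplex. Write $\lambda_v(q)$ for the barycentric coordinate of $q$ at the vertex $v$.

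We claim that every $\nu$ with margins $q$ can be written as
$$\nu=\sum_v\lambda_v(q)\,\nu_v,\qquad\text{where }q(\nu_v)=v.\tag{8}$$
By convexity, we may assume that $\nu$ is extreme among the distributions with margins $q$. Let $B$ be its support. Extremality implies that distributions on $B$ are determined by their margins. Since $q\in\Pi_B$, each $v$ with $\lambda_v(q)>0$ lies in $\Pi_B$, and we choose $\nu_v$ supported on $B$. The two sides of (8) then have the same margins, so they are equal.

Given $P\in M_4$, take an extension obeying (3). The margins $q_u$ of $P(\mathbf Y\mid\mathbf X=u,Z=z)$ do not depend on $z$. Apply (8) to each of these conditional distributions, and let $U$ record the component $v$. Then $P(U=v\mid Z=z)=\sum_uP(\mathbf X=u)\lambda_v(q_u)$ does not depend on $z$. Given $U=v$, $\mathbf X$ and $Z$, the margins of $\mathbf Y$ are $v$. So $U$ is a sufficient confounder, and we may take $n(L,N)$ to be the number of vertices.

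For the lower bound, let $h=\lfloor N/2\rfloor$ and fix a set $A$ of $h$ response values. Let $U$ be a uniformly chosen set of $h$ response values and let $Y(x_0)$ be uniform on $A$, with $U$, $Y(x_0)$ and $Z$ independent. Put $Y(x_1)=\sigma_{U,Z}(Y(x_0))$, where each $\sigma_{C,z}$ is a bijection from $A$ to $C$. Let any other potential outcomes be constant. There are two kinds of arm:

- For each $h$-set $C$, one arm treats exactly the subjects with $U=C$.
- For each $a\in A$ and each response value $y$, one arm $z$ treats nobody and has $\sigma_{C,z}(a)=y$ whenever $y\in C$.

Then (iv) holds. Let $u$ be a state, of positive probability, of any finite sufficient confounder $U'$. In arm $(a,y)$, $Y(x_1)=y$ implies $Y(x_0)=a$. Therefore
$$P(Y(x_1)=y\mid U'=u)\le\min_{a\in A}P(Y(x_0)=a\mid U'=u)\le1/h.$$
If $u$ is treated with positive probability in arm $C$, then $P(Y(x_1)\mid U'=u)$ is supported on $C$, and so it is uniform on $C$. Distinct sets $C$ thus require distinct states. $\square$
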